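# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR APPROXIMATE QUASI-WEAK ROBUST EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the optimality theorem of Gong and Yu for uncertain multi-objective convex optimization. The theorem characterizes quasi-weak robust ε-efficient solutions by Karush–Kuhn–Tucker conditions. It assumes continuous convex–concave objectives, convex constraints, compact convex uncertainty sets and the robust closed convex cone constraint qualification. Firstly, an elementary lemma on sums of sets of affine functions is proved. Secondly, the lemma is applied twice, once to produce all the multipliers and worst-case parameters, and once to produce the subgradients. Finally, the existence of a quasi ε-weak saddle point at such a solution is deduced under the same assumptions. The only results quoted from convex analysis are the separation of a point from a closed convex set and the existence of subgradients of a finite convex function.

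**Key words:** *robust multi-objective optimization, approximate optimality condition, affine minorant, separation, quasi-weak saddle point*

**Mathematics Subject Classification:** *90C25, 90C29, 90C46*

## 1 Introduction

In robust multi-objective optimization, a decision must satisfy the constraints for every value of the uncertain data, and each objective is evaluated in its worst case. An optimality condition must therefore supply weights for the objectives, multipliers for the constraints, and suitable values of the uncertain parameters. Gong and Yu [4, Theorem 3.5] obtained a necessary and sufficient condition of this kind for quasi-weak ε-efficient solutions of convex problems. Their constraint qualification is the closed convex cone condition used by Jeyakumar and Li [5] and Lee and Lee [8]. Quasi ε-solutions of single-objective robust problems were studied earlier by Lee and Jiao [7].

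Two routes to such conditions are available. The proof in [4] uses the convex Gordan theorem, the minimax theorem, a robust Farkas lemma, a sum formula for epigraphs of conjugates, and a description of these epigraphs by ε-subdifferentials. The other route works directly with subdifferentials at the solution. Goberna and Kanzi [2, Theorem 2] use it for weak efficiency, and Son, Tuyen and Wen [10, Theorem 3.2] for quasi-weak efficiency. Both results concern objectives without uncertainty and assume different qualifications. To reach the theorem of [4] in this way, one also needs the Danskin–Valadier formula for the subdifferential of a maximum over a compact set, and a normal cone representation such as that of Jiao and Kim [6].

The proof below uses none of these results. It rests on one observation: the affine minorants of all the weighted objectives, taken over all weights and all uncertain parameters together, form a convex set whose sum with the constraint cone is closed. A single separation then gives all four families of unknowns. The same argument gives the subgradients, so the subdifferential sum rule is not assumed either. The optimality and saddle point theorems are those of [4], and the contribution here is their proof.

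Section 2 fixes the notation and proves the lemma. Section 3 proves a scalarization theorem and the optimality conditions. Section 4 deduces the saddle point theorem.

## 2 Notations and Preliminaries

The norm on $\mathbb R^n$ is Euclidean, $\mathbb B$ is the closed unit ball, and $\Delta=\{\mu\in\mathbb R^l_+:\sum_i\mu_i=1\}$. Cones contain the origin. For a convex function $\psi$, a convex set $C$ and $\bar x\in C$, we write

$$\partial\psi(\bar x)=\{y:\langle y,x-\bar x\rangle\le\psi(x)-\psi(\bar x),\ \forall x\in\mathbb R^n\},$$

$$N(\bar x,C)=\{y:\langle y,x-\bar x\rangle\le0,\ \forall x\in C\},$$

$$\psi^*(y)=\sup_{x\in\mathbb R^n}\{\langle y,x\rangle-\psi(x)\},\qquad \sigma_C(y)=\sup_{x\in C}\langle y,x\rangle .$$

The indicator $\delta_C$ is $0$ on $C$ and $+\infty$ elsewhere, so that $\sigma_C=\delta_C^*$.

We use two basic facts (see [9, Corollary 11.4.2 and Theorem 23.4]).

**(F1)** If a point $z$ lies outside a nonempty closed convex subset of a Euclidean space, then some affine function is positive at $z$ and nonpositive on that subset.

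**(F2)** If $\psi:\mathbb R^n\to\mathbb R$ is convex and $z\in\mathbb R^n$, then some affine function $a\le\psi$ satisfies $a(z)=\psi(z)$. We call $a$ a *tangent* of $\psi$ at $z$.

Let $\mathcal A$ be the vector space of affine functions on $\mathbb R^n$. For any fixed $\bar x$, the coordinates $(\nabla a,a(\bar x))$ identify $\mathcal A$ with $\mathbb R^{n+1}$. The set of affine minorants

$$\mathcal M(\psi)=\{a\in\mathcal A: a\le\psi\text{ on }\mathbb R^n\}$$

is an intersection of closed half-spaces of $\mathcal A$, so it is closed and convex.

**Lemma 2.1.** *Let $\bar x\in\mathbb R^n$, let $S_0,\dots,S_r\subset\mathcal A$ be closed and convex, and put $S=S_0+\dots+S_r$. Suppose that*

*(a) every member of $S_0,\dots,S_r$ is nonpositive at $\bar x$;*

*(b) the members of $S_1,\dots,S_r$ have a common upper bound $\beta$ on $\bar x+\mathbb B$;*

*(c) for each $z\in\mathbb R^n$, some member of $S$ is nonnegative at $z$.*

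*Then $S$ contains the zero function.*

*Proof.* We first show that $S$ is closed. Let $s^\nu=a_0^\nu+\dots+a_r^\nu\to s$, with $a_k^\nu\in S_k$. For $k\ge1$, conditions (a) and (b) give

$$s^\nu(\bar x)\le a_k^\nu(\bar x)\le0,\qquad a_k^\nu(\bar x)+\|\nabla a_k^\nu\|\le\beta .$$

Hence $a_1^\nu,\dots,a_r^\nu$ are bounded, and they converge along a subsequence. Then $a_0^\nu$ converges along it too, and $s\in S$.

The set $S$ is also convex and nonempty. If $0\notin S$, then (F1) gives $(d,t)\in\mathbb R^n\times\mathbb R$ with

$$\langle\nabla s,d\rangle+t\,s(\bar x)<0,\qquad\forall s\in S.$$

By (a), increasing $t$ preserves these inequalities, so we may take $t>0$. Dividing by $t$ gives $s(\bar x+d/t)<0$ for all $s\in S$, contrary to (c). □

**Remark 2.2.** Lemma 2.1 is a variant of the Gordan–Motzkin alternatives for infinite linear systems [3, Chapter 3], combined with a standard boundedness argument for the closedness of a sum. Replacing convex inequalities by their affine minorants is also an established technique; see [1].

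We now describe the problem, under the standing assumptions of [4]. The set $C\subset\mathbb R^n$ is nonempty, closed and convex. For $i=1,\dots,l$ and $j=1,\dots,m$, the sets $\mathcal U_i\subset\mathbb R^p$ and $\mathcal V_j\subset\mathbb R^q$ are nonempty, compact and convex. The functions $f_i:\mathbb R^n\times\mathbb R^p\to\mathbb R$ and $g_j:\mathbb R^n\times\mathbb R^q\to\mathbb R$ are continuous, and convex in the first variable. Each $f_i$ is concave in the second variable. Put

$$\mathcal U=\prod_{i=1}^l\mathcal U_i,\qquad\mathcal V=\prod_{j=1}^m\mathcal V_j,\qquad\phi_i(x)=\max_{u_i\in\mathcal U_i}f_i(x,u_i).$$

The robust problem is

$$\text{(RUMCOP)}\qquad\begin{cases}\min&\phi(x)=(\phi_1(x),\dots,\phi_l(x))\\ \text{s.t.}&x\in C,\quad g_j(x,v_j)\le0,\ \ \forall v_j\in\mathcal V_j,\ j=1,\dots,m.\end{cases}$$

Its feasible set $\mathcal F$ is closed and convex.

**Definition 2.3** (see [4])**.** Let $\varepsilon\in\mathbb R^l_+$. A point $\bar x\in\mathcal F$ is a *quasi-weak ε-efficient solution* of (RUMCOP) if no $x\in\mathcal F$ satisfies

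$$\phi_i(x)<\phi_i(\bar x)-\sqrt{\varepsilon_i}\,\|x-\bar x\|\qquad\text{for all }i=1,\dots,l.$$

Such a point is also called a *quasi-weak robust ε-efficient solution* of the underlying uncertain problem.

## 3 Approximate Optimality Conditions

Fix $\varepsilon\in\mathbb R^l_+$ and $\bar x\in\mathcal F$. For $(\mu,u)\in\Delta\times\mathcal U$, define the convex function

$$H_{\mu,u}(x)=\sum_{i=1}^l\mu_i\Big(f_i(x,u_i)-\phi_i(\bar x)+\sqrt{\varepsilon_i}\,\|x-\bar x\|\Big).$$

Note that $H_{\mu,u}(\bar x)\le0$. We begin with a scalarization theorem that treats the objectives and the constraints together.

**Theorem 3.1.** *Let $K\subset\mathcal A$ be a closed convex cone such that*

$$\mathcal F=\{x\in\mathbb R^n:\kappa(x)\le0,\ \forall\kappa\in K\}.\tag{3.1}$$

*If $\bar x$ is a quasi-weak ε-efficient solution of (RUMCOP), then there exist $(\bar\mu,\bar u)\in\Delta\times\mathcal U$ and $\kappa\in K$ such that $H_{\bar\mu,\bar u}+\kappa\ge0$ on $\mathbb R^n$.*

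*Proof.* Put

$$P=\bigcup_{(\mu,u)\in\Delta\times\mathcal U}\mathcal M(H_{\mu,u}),$$

which is nonempty by (F2). It suffices to show that $0\in K+P$. We check the hypotheses of Lemma 2.1 with $S_0=K$ and $S_1=P$.

The set $P$ is closed. Indeed, if $a^\nu\le H_{\mu^\nu,u^\nu}$ and $a^\nu\to a$, then $a\le H_{\mu,u}$ for any cluster point $(\mu,u)$ of $(\mu^\nu,u^\nu)$ in the compact set $\Delta\times\mathcal U$.

The set $P$ is convex. Given $(\mu,u),(\mu',u')\in\Delta\times\mathcal U$ and $\theta\in[0,1]$, define $(\mu'',u'')\in\Delta\times\mathcal U$ by

$$\mu_i''=\theta\mu_i+(1-\theta)\mu_i',\qquad\mu_i''u_i''=\theta\mu_iu_i+(1-\theta)\mu_i'u_i',$$

taking $u_i''=u_i$ if $\mu_i''=0$. Concavity of $f_i(x,\cdot)$ gives $\theta H_{\mu,u}+(1-\theta)H_{\mu',u'}\le H_{\mu'',u''}$.

Condition (a) holds because $\bar x\in\mathcal F$ and $H_{\mu,u}(\bar x)\le0$. Condition (b) holds because $(\mu,u,x)\mapsto H_{\mu,u}(x)$ is continuous on the compact set $\Delta\times\mathcal U\times(\bar x+\mathbb B)$. For (c), let $z\in\mathbb R^n$.

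- If $z\in\mathcal F$, then $\phi_i(z)-\phi_i(\bar x)+\sqrt{\varepsilon_i}\|z-\bar x\|\ge0$ for some $i$. Choose $(\mu,u)$ with $\mu_i=1$ and $f_i(z,u_i)=\phi_i(z)$. A tangent of $H_{\mu,u}$ at $z$ belongs to $P\subset K+P$ and is nonnegative at $z$.
- If $z\notin\mathcal F$, then $\kappa(z)>0$ for some $\kappa\in K$. Adding a large multiple of $\kappa$ to any member of $P$ gives a member of $K+P$ that is positive at $z$.

Lemma 2.1 now gives $0\in K+P$. □

**Remark 3.2.** By (F1), the cone $K=\mathcal M(\delta_{\mathcal F})$ always satisfies (3.1). Hence quasi-weak ε-efficiency implies that $H_{\bar\mu,\bar u}\ge0$ on $\mathcal F$ for some $(\bar\mu,\bar u)$. The converse follows from $f_i(\cdot,\bar u_i)\le\phi_i$. At $x=\bar x$, the inequality forces $\sum_i\bar\mu_if_i(\bar x,\bar u_i)=\sum_i\bar\mu_i\phi_i(\bar x)$. This recovers [4, Theorem 3.1].

For the optimality conditions, the cone $K$ is supplied by the constraint qualification.

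**Definition 3.3** (see [4, 5, 8])**.** Problem (RUMCOP) satisfies the *robust closed convex cone constraint qualification* if

$$\bigcup_{\lambda\in\mathbb R^m_+,\ v\in\mathcal V}\operatorname{epi}\Big(\sum_{j=1}^m\lambda_jg_j(\cdot,v_j)\Big)^*+\operatorname{epi}\sigma_C$$

is a closed convex cone.

By the definition of the conjugate, the linear isomorphism $(y,\alpha)\mapsto\langle y,\cdot\rangle-\alpha$ maps $\operatorname{epi}\psi^*=\{(y,\alpha):\psi^*(y)\le\alpha\}$ onto $\mathcal M(\psi)$. The qualification therefore says exactly that

$$K=\bigcup_{\lambda\in\mathbb R^m_+,\ v\in\mathcal V}\mathcal M\Big(\sum_{j=1}^m\lambda_jg_j(\cdot,v_j)\Big)+\mathcal M(\delta_C)\tag{3.2}$$

is a closed convex cone in $\mathcal A$.

**Theorem 3.4** (Gong and Yu [4, Theorem 3.5])**.** *Let $\bar x\in\mathcal F$, and suppose that (RUMCOP) satisfies the robust closed convex cone constraint qualification. Then $\bar x$ is a quasi-weak ε-efficient solution if and only if there exist $\bar\mu\in\Delta$, $\bar u\in\mathcal U$, $\bar\lambda\in\mathbb R^m_+$ and $\bar v\in\mathcal V$ such that*

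$$0\in\sum_{i=1}^l\partial\big(\bar\mu_if_i(\cdot,\bar u_i)\big)(\bar x)+\sum_{j=1}^m\partial\big(\bar\lambda_jg_j(\cdot,\bar v_j)\big)(\bar x)+\sum_{i=1}^l\bar\mu_i\sqrt{\varepsilon_i}\,\mathbb B+N(\bar x,C),\tag{3.3}$$

$$\bar\lambda_jg_j(\bar x,\bar v_j)=0,\qquad j=1,\dots,m,\tag{3.4}$$

$$\sum_{i=1}^l\bar\mu_if_i(\bar x,\bar u_i)=\sum_{i=1}^l\bar\mu_i\phi_i(\bar x).\tag{3.5}$$

*Proof.* Suppose that $\bar x$ is quasi-weak ε-efficient. The members of the cone $K$ in (3.2) are nonpositive on $\mathcal F$. If $z\notin\mathcal F$, some member is positive at $z$: use (F1) when $z\notin C$, and a tangent of $g_j(\cdot,v_j)$ at $z$ when $g_j(z,v_j)>0$. Thus (3.1) holds. Theorem 3.1 and (3.2) give $\bar\mu,\bar u,\bar\lambda,\bar v$ and an affine function $c$, nonpositive on $C$, such that

$$H_{\bar\mu,\bar u}+\sum_{j=1}^m\bar\lambda_jg_j(\cdot,\bar v_j)+c\ge0\quad\text{on }\mathbb R^n.\tag{3.6}$$

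Put $\rho=\sum_i\bar\mu_i\sqrt{\varepsilon_i}$. The left side of (3.6) is the sum of the $l+m+2$ continuous convex functions

$$\bar\mu_i\big(f_i(\cdot,\bar u_i)-\phi_i(\bar x)\big),\qquad\bar\lambda_jg_j(\cdot,\bar v_j),\qquad\rho\|\cdot-\bar x\|,\qquad c.$$

Call them $\psi_0,\dots,\psi_r$. The sets $S_k=\mathcal M(\psi_k)$ satisfy the hypotheses of Lemma 2.1: (a) holds because $\psi_k(\bar x)\le0$, (b) holds by continuity, and (c) follows from (3.6) by adding tangents at $z$. So there are affine functions $a_k\le\psi_k$ with $\sum_ka_k=0$. Since $a_k(\bar x)\le\psi_k(\bar x)\le0$, it follows that

$$a_k(\bar x)=\psi_k(\bar x)=0,\qquad k=0,\dots,r.$$

This gives (3.4) and (3.5), and it shows that $\nabla a_k\in\partial\psi_k(\bar x)$. A subgradient $y$ of $\rho\|\cdot-\bar x\|$ at $\bar x$ lies in $\rho\mathbb B$, as one sees by testing at $\bar x+y$. A subgradient of $c$ at $\bar x$ lies in $N(\bar x,C)$, because $c\le0=c(\bar x)$ on $C$. Hence the identity $\sum_k\nabla a_k=0$ yields (3.3).

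Conversely, suppose that (3.3)–(3.5) hold, and let $x\in\mathcal F$. Take the inner product of a decomposition of $0$ in (3.3) with $x-\bar x$. With $\rho$ as above, this gives

$$\begin{aligned}0&\le\sum_{i=1}^l\bar\mu_i\big(f_i(x,\bar u_i)-f_i(\bar x,\bar u_i)\big)+\sum_{j=1}^m\bar\lambda_j\big(g_j(x,\bar v_j)-g_j(\bar x,\bar v_j)\big)+\rho\|x-\bar x\|\\&\le\sum_{i=1}^l\bar\mu_i\big(\phi_i(x)-\phi_i(\bar x)+\sqrt{\varepsilon_i}\,\|x-\bar x\|\big),\end{aligned}$$

where the second inequality uses (3.4), (3.5) and the feasibility of $x$. Since $\bar\mu\in\Delta$, the brackets in the last sum cannot all be negative. Thus $\bar x$ is quasi-weak ε-efficient. □

**Remark 3.5.** The closest earlier argument known to us is that of Goberna and Kanzi [2, Theorem 2]. They apply separation to the convex hull of the objective subgradients at $\bar x$ and a cone of active constraint subgradients. That separation produces a direction, which is handled through directional derivatives and tangent cones. Working with all affine minorants produces a point, at which feasibility and Definition 2.3 can be tested directly. The reweighting that proves the convexity of $P$ is the standard one used for the robust characteristic cone in [5]. The second application of Lemma 2.1 reproves the case of the Moreau–Rockafellar sum rule [9, Theorem 23.8] that is needed here.

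**Remark 3.6.** The proof in [4] takes the conjugate of $\rho\|\cdot-\bar x\|$ to be the constant $\rho\|\bar x\|$ on $\rho\mathbb B$. Its value at $y\in\rho\mathbb B$ is in fact $\langle y,\bar x\rangle$. That step can be repaired by first translating $\bar x$ to the origin. The proof above computes no conjugates.

## 4 Approximate Weak Saddle Point Theorem

Inequality (3.6) also gives a saddle point directly. Let $e=(1,\dots,1)\in\mathbb R^l$ and $\sqrt\varepsilon=(\sqrt{\varepsilon_1},\dots,\sqrt{\varepsilon_l})$. Write $\leqq$ for the componentwise order and $\mathbb R^l_{++}$ for the open positive orthant. The Lagrangian is

$$L(x,v,\lambda)=\phi(x)+\Big(\sum_{j=1}^m\lambda_jg_j(x,v_j)\Big)e.$$

**Definition 4.1** (see [4])**.** A triple $(\bar x,\bar v,\bar\lambda)\in C\times\mathcal V\times\mathbb R^m_+$ is a *quasi ε-weak saddle point* if

$$L(\bar x,v,\lambda)-\|\lambda-\bar\lambda\|\sqrt\varepsilon\leqq L(\bar x,\bar v,\bar\lambda),\qquad\forall v\in\mathcal V,\ \lambda\in\mathbb R^m_+,\tag{4.1}$$

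$$L(x,\bar v,\bar\lambda)+\|x-\bar x\|\sqrt\varepsilon-L(\bar x,\bar v,\bar\lambda)\notin-\mathbb R^l_{++},\qquad\forall x\in C.\tag{4.2}$$

**Theorem 4.2** (Gong and Yu [4, Theorem 4.3])**.** *Suppose that (RUMCOP) satisfies the robust closed convex cone constraint qualification, and let $\bar x$ be a quasi-weak ε-efficient solution. Then $(\bar x,\bar v,\bar\lambda)$ is a quasi ε-weak saddle point for some $\bar v\in\mathcal V$ and $\bar\lambda\in\mathbb R^m_+$.*

*Proof.* Take $\bar\mu,\bar u,\bar\lambda,\bar v$ and $c$ from the first part of the proof of Theorem 3.4. Feasibility and (3.4) give $L(\bar x,v,\lambda)\leqq\phi(\bar x)=L(\bar x,\bar v,\bar\lambda)$, which implies (4.1). For $x\in C$, the inner product of $\bar\mu$ with the vector in (4.2) is at least

$$H_{\bar\mu,\bar u}(x)+\sum_{j=1}^m\bar\lambda_jg_j(x,\bar v_j)\ge-c(x)\ge0,$$

by (3.6). Since $\bar\mu\in\Delta$, this proves (4.2). □

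## 5 Conclusions

The optimality theorem of Gong and Yu has been proved under its original hypotheses, for every $\varepsilon\in\mathbb R^l_+$, from one elementary lemma. The first application of the lemma replaces the Gordan theorem, the minimax theorem and the robust Farkas lemma. The second replaces the calculus of conjugates and ε-subdifferentials. The scalarization theorem and the necessary saddle point condition of [4] follow from the same argument.
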